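# The Error Floor of NeuralGW: A Sharp Constant for Siamese Approximation of Gromov-Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned predictors are a fast substitute for solving the Gromov-Wasserstein (GW) problem on every pair of graphs. NeuralGW encodes two graphs separately, computes several maximum mean discrepancies (MMDs), and passes them to a neural head. Its accuracy is reported as the relative Frobenius error of the predicted distance matrix. In this work, we determine the best such error that this design can guarantee on all datasets, for adjacency costs, uniform node weights, and unrestricted encoders. For the GW distance and for its square, the answers are

$$\frac{(\sqrt5-\sqrt3)(\sqrt3-1)}{2}\approx0.1845\qquad\text{and}\qquad\frac{\sqrt{13}-\sqrt5}{4}\approx0.3424 .$$

No fixed number of kernels and no fixed Lipschitz bound on the head can guarantee a smaller error. Every larger error is attained with one kernel and a head whose size and Lipschitz constant are bounded independently of the dataset. The second constant is also the limit, as $r\to\infty$, of the worst relative error of the best rank-$r$ approximation to a metric distance matrix. The results concern representation and do not provide an efficient encoder.

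## 1 Introduction

Clustering and retrieval of graphs often start from a matrix of pairwise distances. The GW distance (Mémoli, 2011) suits these tasks because it needs no node correspondence, but each entry of the matrix requires a non-convex optimization. NeuralGW (Anonymous) replaces the solver by a Siamese encoder, an MMD layer, and a multilayer perceptron. On four molecular datasets, its in-domain relative errors lie between 0.1267 and 0.1779.

The theory of NeuralGW bounds the gap between training and test error. It leaves open how small the training error can be when the capacity of the head is bounded. The same question arises for general metrics. Sublinear algorithms compete with the best low-rank approximation of a distance matrix (Bakshi & Woodruff, 2018; Indyk et al., 2019), but do not say how good that approximation is. A bounded number of landmarks estimates most distances within a factor of 3 (Kleinberg et al., 2009), which after rescaling gives relative error $1/2$ on those pairs. To our knowledge, the optimal Frobenius constant was not known.

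We determine this constant and show that GW distances between unweighted graphs attain it. Our contributions are as follows.

- We prove that every finite metric can be predicted from $\mathrm{poly}(1/\varepsilon)$ landmarks with relative error at most $(\sqrt{13}-\sqrt5)/4+\varepsilon$. We obtain the corresponding constant for square roots of metrics, such as GW. Given a suitable encoder, one Gaussian MMD achieves the same errors.
- We prove matching lower bounds on datasets of $N$ graphs. Any fixed improvement requires rank $\Omega(N)$. For $S$ kernels and an $L$-Lipschitz head described by $o(N^2)$ bits, it requires $SL=\Omega(\sqrt N)$, whatever the encoder.
- We show that NeuralGW-Naive, and NeuralGW under its sufficient condition for being a pseudo-metric, have a strictly higher worst-case error.

Section 2 fixes the definitions and Section 3 states the results. Section 4 discusses earlier work, Section 5 compares the constants with reported errors, and Section 6 concludes. The proofs are in the appendices.

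## 2 Preliminary Knowledge

### 2.1 Gromov-Wasserstein Distance

Graphs are simple, undirected, and unweighted. We use adjacency matrices as costs and write

$$\delta(G,H)=\mathrm{GW}^2(G,H)=\min_{P}\sum_{u,v,u',v'}|A_G(u,v)-A_H(u',v')|^2P_{uu'}P_{vv'},$$

where $P$ couples the uniform distributions on the two node sets. The square can be dropped because the entries are 0 or 1. Gluing couplings then shows that $\delta$ is itself a pseudo-metric, with values in $[0,1]$.

A dataset $G_1,\dots,G_N$ has label matrix $Y_{ij}=\delta(G_i,G_j)^\theta$. Throughout, $\theta\in\{1/2,1\}$, which covers the distance and its square. We assume $Y\ne0$ and measure a prediction $F$ by

$$\mathcal E(F)=\|F-Y\|_F/\|Y\|_F .$$

### 2.2 Siamese Predictors

A *Siamese predictor* has the form

$$F(G,H)=g\big(\|\Phi_1(G)-\Phi_1(H)\|,\dots,\|\Phi_S(G)-\Phi_S(H)\|\big).\tag{1}$$

Each $\Phi_s$ is an arbitrary map into the unit ball of a Hilbert space and may depend on the whole dataset. The *head* $g:[0,2]^S\to\mathbb R$ is $L$-Lipschitz for the Euclidean norm. The Gaussian MMD between two empirical distributions is the distance between their kernel means, which lie in a unit ball. Thus (1) contains NeuralGW, with any encoder, positional encoding, and bandwidths.

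A *conic predictor* is a nonnegative linear combination of Hilbert distances, with no bound on their number or size. NeuralGW-Naive, which outputs one Euclidean distance, is conic. So is NeuralGW under the hypotheses of its Proposition 1, since a ReLU network with nonnegative weights and zero biases is linear on nonnegative inputs.

## 3 The Error Floor

### 3.1 Motivation

A predictor of bounded capacity cannot fit independent noise in the entries of a large matrix. We therefore ask how much noise the triangle inequality permits.

The standard example draws every distance independently from $\{1,2\}$. With the best probabilities, the noise has relative norm $1/3$. This is not the worst case. In a dense random bipartite graph, distances within a side equal 2, while distances across are independently 1 or 3. Only half of the entries are now random, yet the noise can have a larger relative norm. Our upper bound shows that this second example is extremal among all metrics.

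### 3.2 Upper Bound

Define

$$\sigma_{1/2}=\frac{(\sqrt5-\sqrt3)(\sqrt3-1)}2,\qquad \sigma_1=\frac{\sqrt{13}-\sqrt5}{4}.$$

**Theorem 1** (Upper bound). *For every $\varepsilon\in(0,1)$ there is $K=K(\varepsilon)$ such that the following hold for every finite pseudo-metric space $(X,d)$ with labels $Y=d^\theta\neq0$.*

*(a) Some matrix $F$ of rank at most $K$ has $\mathcal E(F)\le\sigma_\theta+\varepsilon$. Its entry $F(x,z)$ is a function of the distances from $x$ and $z$ to $O(\varepsilon^{-15}\log(2/\varepsilon))$ landmarks in $X$.*

*(b) For any Gaussian kernel, there are a map $p:X\to\mathbb R$ and a one-hidden-layer ReLU network $g$ such that applying $g$ to the MMD between the point masses at $p(x)$ and $p(z)$ gives error at most $\sigma_\theta+\varepsilon$. The network has at most $K$ units and Lipschitz constant at most $K\max Y$.*

The proof is in Appendix A. For graphs, $\max Y\le1$, and part (b) is the NeuralGW readout with $S=1$ and all nodes of $G$ embedded at $p(G)$.

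### 3.3 Lower Bound

Define also

$$\sigma'_{1/2}=\Big(1-\frac{\sqrt6+\sqrt3+\sqrt2-2}{2+\sqrt3}\Big)^{1/2},\qquad\sigma'_1=\frac1{\sqrt8}.$$

**Theorem 2** (Lower bound). *For every $\varepsilon\in(0,1)$ there is $c_0>0$ with the following property. Let $N\ge1/c_0$ be even, and fix a family $\mathcal H$ of at most $2^{c_0N^2}$ heads, each with $SL\le c_0\sqrt N$. There is a dataset of $N$ graphs on which*

*(a) every matrix of rank at most $c_0N$ has error at least $\sigma_\theta-\varepsilon$;*

*(b) every Siamese predictor with head in $\mathcal H$ has error at least $\sigma_\theta-\varepsilon$.*

*There is a second dataset of $N$ graphs on which*

*(c) every conic predictor has error at least $\sigma'_\theta-\varepsilon$.*

*The graphs have $2^{O_\varepsilon(N^2)}$ nodes, and all off-diagonal labels are at least $c_0$. Alternatively, the graphs can be bipartite with $O(N^2)$ nodes. In that version the labels are small, and the outputs of the heads are measured in units of the smallest off-diagonal label.*

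The proof is in Appendices B and C.

### 3.4 The Exact Threshold

Let $e_\theta(S,L)$ be the supremum, over all datasets, of the infimum of $\mathcal E$ over predictors (1) with $S$ maps and an $L$-Lipschitz head. For a matrix $D$, let $D_r$ be its best approximation of rank at most $r$.

**Corollary 3.** *For all $S\ge1$ and $L\geq 0$ we have $e_\theta(S,L)\ge\sigma_\theta$, and $\lim_{L\to\infty}e_\theta(S,L)=\sigma_\theta$. Moreover, with $D$ ranging over the nonzero distance matrices of finite metric spaces,*

$$\lim_{r\to\infty}\ \sup_D\frac{\|D-D_r\|_F}{\|D\|_F}=\frac{\sqrt{13}-\sqrt5}{4}.$$

We make three observations.

1) The worst-case rank jumps at $\sigma_\theta$, from bounded above the threshold to linear in $N$ below it.

2) Since $\sigma'_\theta>\sigma_\theta$, the nonnegative-weight condition of NeuralGW costs accuracy. The triangle inequality alone does not. Indeed, group the points by their distances to the landmarks, average $Y$ over each pair of groups, and set the diagonal to zero. The result is a pseudo-metric that is at least as accurate as the matrix in Theorem 1(a).

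3) Indyk et al. (2019, Theorem 1.2) read $O(Nr/\varepsilon)$ entries of a distance matrix $Y$. With probability 0.99, they return a matrix $F$ of rank at most $r$ with $\|Y-F\|_F^2\le\|Y-Y_r\|_F^2+\varepsilon\|Y\|_F^2$. By Theorem 1(a), $O_\varepsilon(N)$ exact GW evaluations therefore give error at most $\sigma_\theta+\varepsilon$ with this probability, on every dataset.

## 4 Related Work

### 4.1 Approximation of Distance Matrices

The low-rank and landmark results cited in Section 1 are the closest in subject. Muravya et al. (2026) study dimension thresholds for entrywise relative error in squared distances. Their landmark construction applies to errors above $4/5$, in a dimension that depends on $N$. Bartal et al. (2019) analyze stress and related average measures for dimension reduction. These criteria differ from the worst-case Frobenius error at bounded rank.

The closest work in technique is that of Kozma et al. (2021) on the volume of the metric polytope. We adapt their entropy conditioning in Lemma 4 and their quantile trimming in Lemma 2. Their extremal problem is solved one triangle at a time, and its solution has all distances in $[1,2]$. Our inequality fails on individual triangles of the bipartite example, so it needs a global argument. Lemma 3 supplies one by combining a reweighting in the style of Motzkin & Straus (1965) with the choice of a closest pair.

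### 4.2 Limits of Learned Transport Distances

Chen & Wang (2023) use non-embeddability theorems to limit Siamese approximations of Wasserstein distances. Shivottam & Mishra (2026) bound the error of neural edit-distance predictors through the geometry of the encoder. Our lower bound allows arbitrary encoders and nonlinear heads, and concerns the error averaged over all pairs.

Our graph constructions borrow several ideas. Transport between cosets of a binary code comes from Khot & Naor (2006), robust asymmetry of random graphs from Kim et al. (2002), and parity gadgets from Cai et al. (1992). Birkhoff decompositions of GW couplings and nested neighborhoods that fix nodes appear in Breitung et al. (2026).

## 5 Numerical Comparison

We ran no experiments. Table 1 evaluates the constants.

Table 1: Worst-case relative errors.

| | GW ($\theta=1/2$) | GW² ($\theta=1$) |
|---|---|---|
| Noise level of the $\{1,2\}$ example | 0.1716 | 0.3333 |
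| **Exact threshold $\sigma_\theta$** | **0.1845** | **0.3424** |
| Lower bound $\sigma'_\theta$ for conic predictors | 0.1911 | 0.3536 |

The four in-domain errors of NeuralGW quoted in Section 1 lie below both thresholds. They were measured on particular datasets, against the output of a local solver. By Corollary 3, errors this small cannot be guaranteed for exact labels on all datasets with fixed $S$ and $L$, however much the encoder is improved.

## 6 Conclusion

We have determined the worst-case relative error of Siamese GW predictors of bounded capacity, and of bounded-rank approximations to distance matrices. Both are governed by the path metric of a random bipartite graph.

One limitation is that the encoder in Theorem 1 uses exact distances to landmarks, and $K(\varepsilon)$ is very large. We do not show that a GIN or a Transformer can learn this encoder. We also leave open whether $\sigma'_\theta$ is the exact constant for conic predictors.

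## A Proof of Theorem 1 (Upper Bound)

In all appendices, write $\sigma=\sigma_\theta$, $\lambda=\sigma^2$, $\kappa=1-\lambda$, $b=3^\theta$, and $c=2^\theta$. The constants satisfy

$$\big(\kappa(1+b)/2-1\big)^2=\lambda(1+c^2).\tag{2}$$

For $\theta=1$, this reads $4\lambda^2-9\lambda+1=0$, and $\lambda=(9-\sqrt{65})/8=0.1172\ldots$ For $\theta=1/2$, it reads $(2+\sqrt3)\kappa^2+2(2-\sqrt3)\kappa=4$, and $\lambda=(4-\sqrt{15})(2-\sqrt3)=0.0340\ldots$

All random variables in this appendix take finitely many values. For $U\ge0$, put

$$\psi(U)=\operatorname{Var}(U^\theta)-\lambda\,\mathbb EU^{2\theta}=\kappa\,\mathbb EU^{2\theta}-(\mathbb EU^\theta)^2 .$$

If $U\le1$, then $|\psi(U)|\le1/4$. We first prove four lemmas.

**Lemma 1** (Two distances from a closest pair). *Let $r\ge0$, and let $U,V$ be independent with $U,V\ge r$ and $|U-V|\le r$ almost surely. Then $\psi(U)+\psi(V)\le0$.*

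*Proof.* If $r=0$, independence makes both variables constant, and the claim follows. Otherwise assume $\min U\le\min V$. Since $\psi$ is homogeneous, we may rescale so that $\min U=1$, and then $r\le1$. Put $t=\min V$. Every pair of support points occurs with positive probability, so

$$1\le t\le2,\qquad U\in[1,1+t],\qquad V\in[t,2].$$

A variable $Z\in[\ell,u]$ satisfies $\mathbb EZ^2\le(\ell+u)\mathbb EZ-\ell u$. Writing $\mathbb EZ=\ell+h$ with $h\ge0$, we get

$$\kappa\,\mathbb EZ^2-(\mathbb EZ)^2\le-\lambda\ell^2+2h\Big(\frac{\kappa(\ell+u)}2-\ell\Big)-h^2\le-\lambda\ell^2+\Big(\frac{\kappa(\ell+u)}2-\ell\Big)_+^2 .$$

Let $v=t^\theta\in[1,c]$ and $f(v)=\frac\kappa2\big(1+(1+v^{1/\theta})^\theta\big)-1$. On $[1,c]$, the function $f$ is positive and convex, with $f'\ge\kappa2^{\theta-2}$. Applying the last display to $U^\theta$ and $V^\theta$ gives

$$\psi(U)+\psi(V)\le H(v):=f(v)^2-\lambda(1+v^2)+\Big(\frac{\kappa(v+c)}2-v\Big)_+^2 .$$

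The last term is convex. The rest has second derivative at least $2f'^2-2\lambda\ge\kappa^24^\theta/8-2\lambda$, which exceeds $0.15$ for both values of $\theta$. Hence $H$ is convex, and it suffices to check the endpoints.

Equation (2) gives $H(c)=0$. At the other endpoint, $H(1)=2\kappa\big(\kappa(1+c)^2/4-c\big)$. This is negative because $\kappa<4c/(1+c)^2$: the two sides are $0.8827\ldots$ and $8/9$ for $\theta=1$, and $0.9659\ldots$ and $0.9705\ldots$ for $\theta=1/2$. ∎

**Lemma 2** (Robust version). *Let $r\geq 0$, let $U,V\in[0,1]$ be independent, and let $\zeta=\Pr(\min(U,V)<r\text{ or }|U-V|>r)$. Then $\psi(U)+\psi(V)\le12\sqrt\zeta$.*

*Proof.* We may assume $\zeta<1/4$. Let $u_-$ be the smallest value with $\Pr(U\le u_-)>\sqrt\zeta$, and let $u_+$ be the largest with $\Pr(U\ge u_+)>\sqrt\zeta$. The events $U<u_-$ and $U>u_+$ each have probability at most $\sqrt\zeta<1/2$, so $u_-\le u_+$. Define $v_\pm$ in the same way.

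We have $u_-,v_-\ge r$, as otherwise the event defining $\zeta$ would have probability greater than $\sqrt\zeta\ge\zeta$. By independence, $\Pr(U\ge u_+,V\le v_-)>\zeta$, so $u_+-v_-\le r$. Likewise $v_+-u_-\le r$.

Thus Lemma 1 applies after clipping $U$ to $[u_-,u_+]$ and $V$ to $[v_-,v_+]$. Clipping changes each variable with probability at most $2\sqrt\zeta$, so it changes each value of $\psi$ by at most $6\sqrt\zeta$. ∎

Now let $d\le1$ be a pseudo-metric on $X$, and let $\mathcal P$ be a partition of $X$. Points $x,y,z$ are independent and uniform, and $[x]$ is the cell of $x$. Let $w_i$ be the fraction of points in cell $i$, and let $\nu_{ij}$ be the law of $d(x,z)$ given $[x]=i$ and $[z]=j$.

Draw three cells $i,j,l$ independently from $w$, and then draw three *independent* values from $\nu_{ij},\nu_{il},\nu_{jl}$. Let $\tau(\mathcal P)$ be the probability that these values violate a triangle inequality.

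**Lemma 3** (Variance within blocks). *For every partition $\mathcal P$,*

$$\mathbb E\operatorname{Var}\big(d(x,z)^\theta\mid[x],[z]\big)\le\lambda\,\mathbb E\,d(x,z)^{2\theta}+23\,\tau(\mathcal P)^{1/5}.$$

*Proof.* Let $\psi_{ij}$ be the value of $\psi$ on $\nu_{ij}$, and put $\Psi(v)=\sum_{i,j}v_iv_j\psi_{ij}$. It suffices to prove $\Psi(w)\le23\eta$ for every $\eta\in(0,1]$ with $\eta^5\ge\tau(\mathcal P)$.

**1) Reweighting.** Let $\tau_i$ be the violation probability given that the first cell is $i$. The cells with $\tau_i>\eta^4$ have total weight at most $\eta$. Setting their weights to zero gives a vector $w^\circ$ with $\Psi(w)\le\Psi(w^\circ)+\eta$.

Let $v$ maximize $\Psi(v)-22\eta\sum_iv_i$ over $0\le v\le w^\circ$. If $v=0$, then $\Psi(w^\circ)\le22\eta$ and we are done. Suppose that $I=\{i:v_i>0\}$ is nonempty. Decreasing a positive coordinate cannot increase the objective, so

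$$\sum_lv_l\psi_{il}\ge11\eta\qquad(i\in I).\tag{3}$$

In particular, $\sum_lv_l\ge44\eta>\eta^2$.

**2) A closest pair of cells.** For $i\in I$, let $r_i$ be the least $r$ with $\sum_lv_l\nu_{il}([0,r])\ge\eta^2$. Fix $i\in I$ for which $r=r_i$ is smallest. Then

$$\sum_lv_l\nu_{jl}([0,r))<\eta^2\qquad(j\in I).\tag{4}$$

Put $\beta_j=\sum_lv_l\Pr(|U_{il}-U'_{jl}|>r)$, where $U_{il}\sim\nu_{il}$ and $U'_{jl}\sim\nu_{jl}$ are independent. If one side of a triangle is at most $r$ and the other two differ by more than $r$, the triangle inequality fails. Hence

$$\eta^4\ge\tau_i\ge\sum_jv_j\,\nu_{ij}([0,r])\,\beta_j .$$

The coefficients of the $\beta_j$ sum to at least $\eta^2$. Therefore some $j\in I$ has $\beta_j\le\eta^2$. The case $j=i$ is allowed.

**3) Adding the two rows.** Let $\zeta_l$ be the probability in Lemma 2 for the pair $U_{il},U'_{jl}$. By (4) for $i$ and $j$, and by the choice of $j$, we have $\sum_lv_l\zeta_l\le3\eta^2$. Now (3), Lemma 2, and Cauchy–Schwarz give

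$$22\eta\le\sum_lv_l(\psi_{il}+\psi_{jl})\le12\sum_lv_l\sqrt{\zeta_l}\le12\sqrt3\,\eta<21\eta,$$

a contradiction. ∎

**Lemma 4** (Conditioning on landmarks). *Suppose that $d$ takes at most $q+1$ values, and let $k\ge1$. There are at most $k$ landmarks such that the partition by distances to them has $\tau(\mathcal P)\le2\ln(q+1)/k$.*

*Proof.* Fix a partition $\mathcal P$, and write $d_{xz}=d(x,z)$. Let $h=h(\mathcal P)=\mathsf H(d_{xz}\mid[x],[z])$ be the conditional Shannon entropy, in nats. Refining $\mathcal P$ by the distance to a random point $y$ lowers this entropy, on average, to

$$h'=\mathsf H(d_{xz}\mid y,[x],[z],d_{xy},d_{yz}).$$

Put $\mathcal C=([x],[y],[z])$. Each of the three distances has entropy $h$ given $\mathcal C$. Also $\mathsf H(d_{xz}\mid \mathcal C,d_{xy},d_{yz})\ge h'$, because $y$ determines $[y]$. By symmetry,

$$\mathsf H(d_{yz}\mid \mathcal C,d_{xy})\ge\mathsf H(d_{yz}\mid \mathcal C,d_{xy},d_{xz})\ge h'.$$

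Given $\mathcal C$, consider the Kullback–Leibler divergence of the joint law of the three distances from the product of its marginals. By the chain rule, its expectation is

$$3h-\mathsf H(d_{xy},d_{yz},d_{xz}\mid \mathcal C)\le2(h-h').$$

The joint law never violates a triangle inequality. If the product law does so with probability $\tau_{\mathcal C}$, the divergence is at least $-\ln(1-\tau_{\mathcal C})\ge\tau_{\mathcal C}$. Thus $\tau(\mathcal P)\le2(h-h')$.

Start from the trivial partition $\mathcal P_0$ and add random landmarks one at a time. Telescoping gives $\sum_{t<k}\mathbb E\,\tau(\mathcal P_t)\le2\ln(q+1)$, which proves the lemma. ∎

*Proof of Theorem 1.* We obtain error at most $\sigma+13\varepsilon$ for $\varepsilon\le1/2$, and the theorem follows by rescaling $\varepsilon$.

Let $\|\cdot\|$ be the root mean square over $X\times X$, and normalize $\|Y\|=1$. Note that $Y$ is a pseudo-metric. Choose $o\in X$ such that $u(x)=Y(o,x)$ has $\mathbb Eu^2\le1$. Put $T=1/\varepsilon$, and call $x$ an *outlier* if $u(x)>T$ and an *inlier* otherwise. The outliers form a fraction at most $\varepsilon^2$ of $X$, and $Y\le2T$ between inliers.

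**1) Rounding.** Let $q=\lceil(2/\varepsilon^2)^{1/\theta}\rceil$, and define

$$\tilde d=\frac1q\Big\lceil q\min\big(d/(2T)^{1/\theta},1\big)\Big\rceil,\qquad\tilde Y=2T\tilde d^{\,\theta}.$$

Truncation and rounding up preserve the triangle inequality. Moreover, $0\le\tilde Y-\min(Y,2T)\le2Tq^{-\theta}\le\varepsilon$.

Apply Lemma 4 to $\tilde d$ with $k=\lceil2(92/\varepsilon^3)^5\ln(q+1)\rceil$. Let $M$ be the matrix of block means of $\tilde Y$ for the resulting partition. By Lemma 3,

$$\|\tilde Y-M\|^2\le\lambda(1+\varepsilon)^2+92T^2\tau^{1/5}\le\lambda(1+\varepsilon)^2+\varepsilon .$$

Hence $\|\tilde Y-M\|\le\sigma(1+\varepsilon)+\varepsilon/(2\sigma)\le\sigma+4\varepsilon$.

**2) Part (a).** Define $F(x,z)$ in three cases.

- For two inliers, use $M(x,z)$. These pairs contribute an error of norm at most $\sigma+5\varepsilon$.
- For an outlier $x$ and an inlier $z$, in either order, use $u(x)$. The error is at most $u(z)$, so the squared norm is at most $2\varepsilon^2$.
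- For two outliers, use 0. The error is at most $u(x)+u(z)$, so the squared norm is at most $4\varepsilon^2$.

Thus $\|F-Y\|\le\sigma+8\varepsilon$. The rank is at most $(q+1)^k+2$, and the entries depend only on distances to $o$ and to the landmarks.

**3) Part (b).** Let $m=\lceil\varepsilon^{-4}\rceil$. Split the inliers of each cell into at most $m$ parts of size at most $\lceil|X|/m\rceil$. Number all parts $1,\dots,J$, where $J\le m(q+1)^k$. Set $t(x)=\varepsilon2^{-i}$ on part $i$, and $t(x)=u(x)$ on outliers. These values lie in $[0,\Delta]$, where $\Delta=\max Y\ge1$.

For the kernel $\exp(-\gamma|p-p'|^2)$, take $p(x)=\varepsilon t(x)/(\Delta\sqrt\gamma)$. If $s=|t(x)-t(z)|$, the MMD $\alpha$ satisfies

$$\frac{\Delta\alpha}{\sqrt2\,\varepsilon}=h(s):=\frac\Delta\varepsilon\sqrt{1-e^{-(\varepsilon s/\Delta)^2}} .$$

On $[0,\Delta]$ we have $(1-\varepsilon^2)s\le h(s)\le s$ and $h'(s)\ge e^{-\varepsilon^2}>1/2$.

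Different unordered pairs of distinct parts give different positive values of $s$. Their images under $h$, together with 0, lie in $[0,1/2]$ and are at least $\varepsilon2^{-J-1}$ apart. Let $\hat g$ be the piecewise linear function that vanishes at 0, takes the corresponding value of $M$ at each image, and is the identity on $[1,\infty)$. Its number of pieces and its slopes are bounded in terms of $\varepsilon$. Hence $g(\alpha)=\hat g(\Delta\alpha/(\sqrt2\varepsilon))$ is a ReLU network of the required size and Lipschitz constant.

The new prediction is exact on the diagonal. Elsewhere it differs from $F$ in three cases.

- Distinct points of one part receive 0. Such pairs have mass at most $\varepsilon^4$ and labels at most $2T$, so they add at most $2\varepsilon$ to the error.
- An outlier $x$ and an inlier have $s\ge3/2$, so $h(s)>1$. The prediction $h(s)$ is within $\varepsilon+\varepsilon^2u(x)$ of $u(x)$. This adds at most $3\varepsilon$.
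- Two outliers receive a value between 0 and $\max(2T,s)\le u(x)+u(z)$. The earlier bound on their error still holds.

The total error is at most $\sigma+13\varepsilon$. ∎

## B Realizing Path Metrics by GW Distances

For graphs $G,H$ on the same $n$ nodes and permutations $\pi,\pi'$, let

$$\operatorname{cost}(\pi,\pi')=\#\{(u,v):A_G(u,v)\ne A_H(\pi u,\pi'v)\}.$$

By Birkhoff's theorem, every coupling is $1/n$ times the expectation of a random permutation matrix. Its GW objective is $n^{-2}\,\mathbb E\operatorname{cost}(\pi,\pi')$ for two independent copies of this permutation. Therefore

$$\min_{\pi,\pi'}\operatorname{cost}(\pi,\pi')\le n^2\delta(G,H)\le\min_\pi\operatorname{cost}(\pi,\pi).\tag{5}$$

In this appendix, $Q$ is a connected graph of diameter at most 3, with edge set $E\neq\emptyset$ and path metric $d_Q$. We identify subsets of $E$ with vectors $f\in\mathbb F_2^E$. If $f$ has odd degree exactly at two vertices $x,y$, then it contains a path between them, so $|f|\ge d_Q(x,y)$.

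**Lemma 5** (Realization at a fixed scale). *Let $1/\rho\ge100$ be an integer, and put $a_\rho=\rho^3/(5(1+\rho^2)^2)$. There are graphs $G_x$, $x\in V(Q)$, with $2^{O_\rho(|E|)}$ nodes, such that*

$$(1-72\rho)\,a_\rho\,d_Q(x,y)\le\delta(G_x,G_y)\le a_\rho\,d_Q(x,y).$$

*Proof.* Let $n_0$ be a multiple of $10\cdot2^{|E|}\rho^{-|E|-2}$ that is sufficiently large in terms of $\rho$, and put $t=\rho^2n_0$.

**1) Rigid anchors.** There is a graph $\Gamma$ on a set $A$ of $n_0$ *anchors*, with minimum degree at least $0.4n_0$ and the following property. Let $\pi,\pi'$ be injections into $A$, each defined on at least $n_0-t$ anchors. If $\pi$ moves $k\ge t$ anchors, then $A_\Gamma(u,v)\ne A_\Gamma(\pi u,\pi'v)$ for at least $kn_0/56$ pairs $(u,v)$.

To see this, take $\Gamma$ uniformly at random and fix $\pi,\pi'$. For each moved $u$, discard those $v$ with $v=u$, $v=\pi u$, or $\pi'v=\pi u$. At least $kn_0/2$ comparisons remain, each between two distinct edge indicators. An indicator occurs in at most four comparisons, so we can greedily select at least $kn_0/14$ disjoint ones.

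Their outcomes are independent fair bits. By Hoeffding's inequality, fewer than a quarter are mismatches with probability at most $\exp(-\rho^2n_0^2/112)$. There are at most $(n_0+1)^{2n_0}$ choices of $\pi,\pi'$, so the property holds with probability tending to 1. The same is true of the degree bound.

**2) Construction.** Fix $A_0\subset A$ of size $n_0/10$. Assign vectors $a_v\in\mathbb F_2^E$ to $v\in A_0$ so that, for uniform $v$, the coordinates are independent Bernoulli($\rho$) variables.

Fix a root $o$ of $Q$. Let $C_x$ be the set of $f\in\mathbb F_2^E$ whose vector of degree parities is $\mathbf 1_x+\mathbf 1_o$. This is a coset of the cycle space. To form $G_x$, add to $\Gamma$ an independent set $P$ of $t$ nodes, tagged equally often by the elements of $C_x$. Join a node tagged $f$ to those $v\in A_0$ with $\langle a_v,f\rangle=1$.

The neighborhoods for tags $f$ and $f'$ differ in $|A_0|\,\omega(|f+f'|)$ anchors, where $\omega(j)=(1-(1-2\rho)^j)/2$ is increasing and at most $1/2$.

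**3) Distances.** Let $x\ne y$ and $d=d_Q(x,y)$. Fixing the anchors and translating the tags by a shortest path gives a permutation of cost $2t|A_0|\omega(d)\le tn_0/10$.

Now take a pair $\pi,\pi'$ of minimum cost, and restrict each permutation to the anchors that it maps to anchors. By Step 1 and symmetry, each restriction moves at most $5.6t$ anchors. So each permutation fixes all but at most $7t$ anchors.

For $u\in P$, compare the neighbors in $A$ of $u$ in $G_x$ and of $\pi u$ in $G_y$. If $\pi u\in P$, they differ in at least $|A_0|\omega(d)$ anchors. If $\pi u\in A$, they differ in at least $0.3n_0$ anchors, which is more. Counting only columns fixed by $\pi'$, the block $P\times A$ costs at least $t(|A_0|\omega(d)-7t)$. The same holds for $A\times P$. By (5),

$$\omega(d)-70\rho^2\le\frac{5(1+\rho^2)^2}{\rho^2}\,\delta(G_x,G_y)\le\omega(d).$$

Finally, $(1-2\rho)\rho d\le\omega(d)\le\rho d$ for $d\in\{1,2,3\}$. ∎

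**Lemma 6** (Exact realization by small graphs). *There are bipartite graphs $G_x$, $x\in V(Q)$, on $n=O(|E|)$ nodes, with $\delta(G_x,G_y)=4d_Q(x,y)/n^2$.*

*Proof.* **1) Construction.** Introduce a variable $f_e$ over $\mathbb F_2$ for each edge. For a vertex $v$ with incident edges $e_1,\dots,e_j$, introduce variables $s_{v,1},\dots,s_{v,j}$. The system $\Sigma_x$ consists of the equations

$$s_{v,1}=f_{e_1},\qquad s_{v,i}=s_{v,i-1}+f_{e_i}\quad(2\le i\le j),\qquad s_{v,j}=\mathbf 1[v=x],$$

for all $v$. Different equations involve different sets of variables. The system need not be jointly satisfiable.

One side $Z$ of $G_x$ consists of two literals $(\xi,0),(\xi,1)$ for each variable $\xi$, and a set $Z_0$ of $|E|+27$ padding nodes. The nodes on the other side are specified by their neighborhoods.

- For each equation and each assignment to its variables that satisfies it, take 12 copies of the corresponding set of at most three literals.
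- Order the variables. For each $i\ge0$, take 12 copies of the *prefix* formed by $Z_0$ and both literals of the first $i$ variables. Add $|Z|$ further copies of the last prefix, $Z$.
- Take one *marker*, adjacent to 15 fixed padding nodes and to every $(f_e,1)$.

The number of nodes is $O(|E|)$ and does not depend on $x$. Let $x\ne y$ and $d=d_Q(x,y)$.

**2) Upper bound.** Let $f$ be a shortest path from $x$ to $y$, and let $s$ consist of its partial sums. Swap the two literals of every variable that equals 1 in $(f,s)$. This maps the equation sets of $G_x$ to those of $G_y$ and preserves the prefixes. Only $2d$ adjacencies of the marker change, so the cost is $4d$.

**3) Lower bound.** Suppose that $\operatorname{cost}(\pi,\pi')<4d\le12$. Then neither permutation matches nodes whose degrees differ by 12 or more. Nodes of $Z$ have degree at least $|Z|+12$, and all other nodes have degree at most $|Z|$. The degree of the marker differs from every other degree by at least 12. So both permutations preserve the two sides and the marker.

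Among the 12 copies of any prefix or equation set, one row has no mismatch. Thus $\pi'$ maps that set onto a neighborhood of the same size in $G_y$. A prefix is determined by its size, so $\pi'$ preserves $Z_0$ and each pair of literals. It therefore swaps literals according to some assignment $(f,s)$.

Each equation set is mapped to a set for the same equation of $\Sigma_y$. Subtracting the equations shows that $s$ consists of the partial sums of $f$, and that $f$ has odd degree exactly at $x$ and $y$. The marker's row thus has at least $2|f|\ge2d$ mismatches. Exchanging the roles of $\pi$ and $\pi'$ gives $2d$ more in its column, a contradiction. Now apply (5). ∎

## C Proofs of Theorem 2 and Corollary 3

Here $C$ denotes an absolute constant that may change between occurrences. We use three standard facts.

- An $N\times N$ matrix with independent centered entries bounded by 2 has expected operator norm at most $C\sqrt N$ (Vershynin, 2018, Section 4.4).
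- If $g:\mathbb R^S\to\mathbb R$ is $L$-Lipschitz and the $\xi$'s are independent random signs, then, over any bounded set of arrays $(\alpha_e)$ with $\alpha_e\in\mathbb R^S$,
$$\mathbb E\sup\sum_e\xi_e\,g(\alpha_e)\le\sqrt2L\,\mathbb E\sup\sum_{e,s}\xi_{e,s}\,\alpha_{e,s}$$
(Maurer, 2016).
- A matrix $F$ of Hilbert distances satisfies $v^\top Fv\le0$ whenever $v\perp\mathbf 1$ (Schoenberg, 1938).

The last property passes to every conic $F$. Such a matrix has trace zero and at most one positive eigenvalue, so its nuclear norm is at most $2\|F\|_F$. Hence, for any matrix $R$,

$$|\langle R,F\rangle|\le2\|R\|_{\rm op}\|F\|_F.\tag{6}$$

*Proof of Theorem 2.* **1) The random instance.** Split $N$ points into two equal sides, and fix $m\in(1,b)$, depending only on $\theta$. Let $B$ be symmetric, with zero diagonal and entries $c$ within each side. Across the sides, let its entries be independently 1 or $b$, with mean $m$. Their second moment is $m_2=(1+b)m-b$.

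Let $Q$ be the bipartite graph formed by the entries equal to 1. With probability $1-o(1)$, any two points on the same side have a common neighbor. In that case $Q$ is connected, has diameter at most 3, and $B=d_Q^\theta$.

Put $M=\mathbb EB$ and $R=B-M$. If $\chi\in\{\pm1\}^N$ indicates the sides, then

$$M+cI=\frac{c+m}2\mathbf 1\mathbf 1^\top+\frac{c-m}2\chi\chi^\top.\tag{7}$$

By the inequalities of Markov and Chebyshev, the following hold together with probability at least 0.9:

$$\|R\|_{\rm op}\le C\sqrt N,\qquad|\langle R,M\rangle|\le CN,$$

$$\Big|\|R\|_F^2-\frac{N^2}2(m_2-m^2)\Big|\le CN,\qquad\Big|\|B\|_F^2-\frac{N^2}2(m_2+c^2)\Big|\le CN .$$

Write $\mathcal E_B(F)=\|F-B\|_F/\|B\|_F$.

For parts (a) and (b), take $m=\kappa(1+b)/2$. Equation (2) gives $\kappa m_2-m^2=(m-1)^2-\lambda=\lambda c^2$, that is, $m_2-m^2=\lambda(m_2+c^2)$. Therefore $\|R\|_F^2/\|B\|_F^2\ge\lambda-C/N$.

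**2) Low rank.** Let $F$ have rank at most $r$. We have $B-F=(R-cI)-(F-M-cI)$, and the second matrix has rank at most $r+2$ by (7). The Eckart–Young theorem gives

$$\|B-F\|_F^2\ge\|R-cI\|_F^2-(r+2)\|R-cI\|_{\rm op}^2 .$$

Since $R$ has zero diagonal, it follows that

$$\mathcal E_B(F)^2\ge\lambda-C(r+1)/N.\tag{8}$$

**3) Siamese predictors.** Fix a family of at most $2^W$ heads. Clipping a head to $[0,b]$ increases neither its Lipschitz constant nor its error, so assume that all are clipped. For a head $g$, let $Z_g=\sup\langle R,F\rangle$, where the supremum is over all maps $\Phi_1,\dots,\Phi_S$ in (1).

Let $e$ range over the pairs across the sides, and let $\alpha_{e,s}$ be the distance of the pair $e$ under $\Phi_s$. Symmetrization, scalar contraction, and Maurer's inequality give

$$\mathbb EZ_g\le CL\sum_{s=1}^S\mathbb E\sup_{\Phi_s}\sum_e\xi_{e,s}\alpha_{e,s}\le CSL\,N^{3/2}.$$

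The last step uses (6), since each distance matrix has Frobenius norm at most $2N$.

Changing one of the $N^2/4$ independent entries changes $Z_g$ by at most $2b(b-1)\le12$. By McDiarmid's inequality and a union bound, with probability at least 0.9 all heads satisfy $Z_g\le\mathbb EZ_g+CN\sqrt{W+1}$. Expanding the square gives

$$\|B-F\|_F^2\ge\|R\|_F^2+2\langle R,M\rangle-2Z_g.$$

For large $N$, some outcome satisfies all the events above. For this outcome, every choice of encoders has

$$\mathcal E_B(F)^2\ge\lambda-C\Big(\frac{SL}{\sqrt N}+\frac{\sqrt{W+1}}N\Big).\tag{9}$$

**4) Conic predictors.** For part (c), put $\Lambda=bc+b+c-c^2$ and take instead $m=2\Lambda/(b+1)-c$. This equals $3/2$ for $\theta=1$ and $1.218\ldots$ for $\theta=1/2$, so $1<m<c$. Substitution gives $m_2+c^2=\Lambda$.

A conic $F$ has zero diagonal and satisfies $\chi^\top F\chi\le0$. By (6) and (7),

$$0\le\langle B,F\rangle\le\Big(\frac{\Lambda N}{b+1}+C\sqrt N\Big)\|F\|_F .$$

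For $F\neq0$, the error $\mathcal E_B(F)$ is at least the sine of the angle between $B$ and $F$, and for $F=0$ it is 1. Since $\|B\|_F^2\ge\Lambda N^2/2-CN$, we obtain

$$\mathcal E_B(F)^2\ge1-\frac{2\Lambda}{(b+1)^2}-\frac C{\sqrt N}=(\sigma'_\theta)^2-\frac C{\sqrt N}.\tag{10}$$

**5) Transfer to graphs.** Choose $\rho$ as in Lemma 5 with $72\rho\le\varepsilon/2$, and put $a=a_\rho^\theta$. This scale depends only on $\varepsilon$ and $\theta$. Apply Step 3 to the heads $g/a$ with $g\in\mathcal H$, and realize the resulting graph $Q$ by Lemma 5. Do the same with the graph from Step 4.

In each case the labels satisfy $(1-72\rho)aB\le Y\le aB$ entrywise. Thus, for every $F$,

$$\mathcal E(F)\ge\frac{\|F-Y\|_F}{\|aB\|_F}\ge\mathcal E_B(F/a)-\varepsilon/2 .$$

Take $c_0\le a/2$ so small that $N\ge1/c_0$ is large enough for the preceding steps, and that the subtracted terms in (8), (9), and (10) are at most $\varepsilon^2/4$. Here $r\le c_0N$, $W=c_0N^2$, and $L$ is replaced by $L/a$. This proves (a), (b), and (c), with all off-diagonal labels at least $c_0$.

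For the version with $O(N^2)$ nodes, apply Step 3 to $\mathcal H$ itself and use Lemma 6. In units of the smallest off-diagonal label, the label matrix is then exactly $B$. ∎

*Proof of Corollary 3.* Theorem 1 gives both limiting upper bounds, since a head may ignore all but one of its inputs. The lower bound for $D_r$ is (8) with $\theta=1$ and $N\to\infty$.

For the remaining bound, fix $S,L,\varepsilon$, and let $c_0$ be as in Theorem 2. Labels lie in $[0,1]$, so we may restrict attention to heads with values in $[0,1]$. By the Arzelà–Ascoli theorem, these $L$-Lipschitz heads contain a finite $\varepsilon c_0$-net $\mathcal H$ in the uniform norm. Theorem 2 applies to $\mathcal H$ for all large even $N$.

On the resulting dataset, $\|Y\|_F\ge c_0N/2$. Replacing a head by the nearest member of $\mathcal H$ therefore changes the error by at most $2\varepsilon$. Hence $e_\theta(S,L)\ge\sigma_\theta-3\varepsilon$, and we let $\varepsilon\to0$. ∎
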